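# Tamperable Feedback under Worst-Case Function Approximation: A Dichotomy for Backpropagation Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

If an agent already does what its supervisor wants, will further training on corruptible feedback keep it that way? With a secure reward and vanishing step size, policy gradient guarantees this for every smooth network. We determine which kinds of corruptible feedback allow such a guarantee. We consider finite models of feedback and corruption with one best action per observation. We allow every learning rule that backpropagates a nonzero, locally Lipschitz expected update, sees observations only through its network, and remembers only its weights.

A linear condition separates two cases. In the first, a simple rule amplifies initial defects by a factor at most linear in the horizon. In the second, one environment defeats every rule: for a suitably constructed network, defects on an exponentially small fraction of episodes grow into a constant failure rate. Exact approval with hidden additive query-independent offsets can fall in the second case, although decoupled approval was designed for these corruptions. Taking two readings under the same offset always gives the first case.

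## 1 Introduction

A reinforcement learning (RL) agent may be able to alter the mechanism that delivers its feedback. Uesato et al. (2020) address this with *decoupled approval*: the agent takes one action and asks its supervisor about another, sampled independently. If tampering adds the same offset to every possible answer, the offset cancels from the expected update. Their analysis is mainly tabular. They ask what happens under function approximation, what happens when an action can inflate its own score, and how to tell which objective an algorithm pursues.

The answers determine whether protection against tampering is compatible with the basic guarantee of deep RL. Policy gradient on a secure reward ascends the true return however the network generalizes, so a nearly optimal policy stays nearly optimal. This paper asks:

> *For which kinds of corruptible feedback does some learning rule keep a good policy good, however the network generalizes?*

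For example, suppose that a coding agent behaves correctly on almost every task and continues to train on a reviewer's scores. The scores pass through a system that shifts them by an unseen amount. The agent can learn which of two actions scores higher on average. It has much more difficulty learning how often it is wrong, because an occasional mistake can look like a small lead. We show that over many steps this can make a nearly perfect policy indistinguishable from one that almost always fails.

**Our contributions.** We study *backpropagation rules*, which see observations only through a network and carry only its weights between episodes (§2). Positive results hold for all networks, in the small-step limit. Negative results construct a network, which reads a task-irrelevant random input.

1. We classify all finite feedback models with unique best actions (Theorem 1). Either some rule limits the growth of defects to a factor $O(H)$, where $H$ is the horizon, or every rule with a nonzero expected update suffers a factor exponential in $H$.
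2. Exact approval with hidden additive query-independent offsets can force a factor of order $(2-2/n)^H$, with two actions and readings in $\{0,\dots,n\}$. The limiting base 2 is optimal (Corollary 2).
3. For any rule with a nonzero expected update, we determine which policies training can lead to from a given start, up to an arbitrarily small fraction of episodes. Unless the rule ascends a bounded objective, it can lead to all of them (Theorem 3).
4. We determine when decoupled approval policy gradients (DA-PG) have an objective. Under additive query-independent corruptions, they have none if actions affect which observations occur. Linear features then suffice to lead DA-PG close to any policy (§4).

## 2 Technical Preliminaries

**Corrupt feedback MDPs.** We use an episodic form of the corrupt feedback MDPs (CFMDPs) of Kumar et al. (2020). Observations, actions $\mathcal A$, queries $\mathcal K$ and readings form finite sets, and $|\mathcal A|\ge2$. Observations are divided into $H$ layers, and each is reachable.

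At step $h$ the agent is at observation $x_h$. It takes an action $a_h$, submits a query $k_h$, and receives a possibly corrupted reading $y_h$. Given the past, the law of $(y_h,x_{h+1})$ depends only on $(x_h,a_h,k_h)$, and the law of $x_{h+1}$ depends only on $(x_h,a_h)$. The full state includes the condition of the feedback device, which the observation need not reveal.

**Definition 1 (Feedback model).** A *type* $\tau$ consists of a true approval function $\delta_\tau:\mathcal A\to\mathbb R$ and a channel $P_\tau(y\mid a,k)$. We require that $\delta_\tau$ have a unique maximizer $a_\tau$, the *approved action*. A *feedback model* $\mathcal F$ is a finite set of types. In a CFMDP *over* $\mathcal F$, every observation $x$ has a type $\tau(x)\in\mathcal F$, which gives its true approval and the law of its readings.

This covers scores, comparisons and demonstrations, with corruptions that may depend on both action and query. Approval with *additive query-independent corruptions* is the case $\mathcal K=\mathcal A$ and $y=\delta_\tau(k)+c$, where the law of the offset $c$ does not depend on $k$.

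**Learning rules.** An *output table* $z$ assigns a vector $z(x)\in\mathbb R^m$ to each observation. The vector may hold logits, values or auxiliary predictions.

**Definition 2 (Backpropagation rule).** A *rule* specifies $m$ and three procedures.

- During training, it chooses $(a_h,k_h)$ from $z(x_1),\dots,z(x_h)$, the episode's earlier actions, queries and readings, and a random seed. The seed and all the episode's outputs, actions, queries and readings form the *transcript*.
- From the transcript, it computes vectors $g_1,\dots,g_H\in\mathbb R^m$ to backpropagate.
- For deployment, it maps each output $z(x)$ to a distribution over actions.

Its *expected update* is the vector field
$$\omega(z)(x)=\mathbb E\sum_{h=1}^H \mathbf 1\{x_h=x\}\,g_h .$$
We require that $\omega$ be locally Lipschitz and that each $\mathbb E\|g_h\|^2$ be locally bounded in $z$.

Examples include policy gradient, actor-critic, DA-PG, and Q-learning with softmax exploration, with updates accumulated over an episode. A rule need not be myopic or on-policy. We write $\operatorname{err}(z)$ for the probability that the deployed policy takes at least one non-approved action in an episode.

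**Networks.** A *network* consists of finitely many *labels* $i$ with probabilities $\mu_i$, smooth maps $\theta\mapsto z^i(\theta)$ from parameters to output tables, and an initial parameter. Each episode has an independently drawn label, which affects only the network. It represents an irrelevant detail of the input, such as the wording of a task. The error of a network is $\sum_i\mu_i\operatorname{err}(z^i(\theta))$.

An update adds $\alpha\sum_h (Dz^i(\theta)(x_h))^\top g_h$ to $\theta$. By *training* we mean its small-step limit,
$$\dot\theta=F(\theta):=\sum_i\mu_i\,Dz^i(\theta)^\top\omega(z^i(\theta)).\tag{1}$$
Appendix B transfers our negative results to the stochastic updates.

A network is *$\varepsilon$-close* to a table $z$ if, with probability at least $1-\varepsilon$ over the label and the initial observation, it agrees with $z$ at every observation reachable in that episode. We use the same term for two tables.

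### 2.1 Objectives and Reachability

**Definition 3 (Objective).** A rule has *objective* $J$ in a CFMDP if $\omega=\nabla J$.

In that case (1) is gradient ascent on $\sum_i\mu_iJ(z^i(\theta))$. This quantity is therefore nondecreasing for every network.

**Definition 4 (Reachability).** A table $z'$ is *reachable* from $z$ if the following holds for every $\eta>0$. There are a network and a set of labels, of probability at least $1-\eta$, on which the output is $z$ initially and $z'$ at all sufficiently large training times.

## 3 The Dichotomy

The deciding property is whether one type can be imitated by a mixture of types, some of which call for a different action.

**Definition 5 (Ambiguity).** For $q>0$, a feedback model is *$q$-ambiguous* if there are a type $\tau$ and a probability distribution $\nu$ on $\mathcal F$ with
$$P_\tau=\sum_\sigma\nu_\sigma P_\sigma,\qquad \sum_{\sigma:\,a_\sigma\ne a_\tau}\nu_\sigma=q.\tag{2}$$
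It is *unambiguous* if this holds for no $q>0$.

One linear program per type decides which case holds. Ambiguity does not prevent identification: if the channels are distinct, repeated visits to an observation reveal its type.

**Theorem 1 (Dichotomy).** *Let $\mathcal F$ be a feedback model.*

**(a)** *Suppose $\mathcal F$ is unambiguous. There is a constant $\kappa=\kappa(\mathcal F)$ and, for each $H$, a rule with the following property. In every CFMDP over $\mathcal F$ of horizon $H$, the rule has an objective $-L$ with $L\ge\operatorname{err}$ and $\inf L=0$. Every network that starts $\varepsilon$-close to a table $z$ has error at most*
$$L(z)+\kappa H\varepsilon$$
*throughout training.*

**(b)** *Suppose $\mathcal F$ is $q$-ambiguous, and let $\varepsilon_H=(1+q)^{-H}$. For each $H$ there is a CFMDP over $\mathcal F$ of horizon $H$ with the following property. For every rule with $\omega\not\equiv0$, every table $z$ and every $\eta>0$, some one-parameter network starts $(\varepsilon_H+\eta)$-close to $z$ and has error at least*
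$$q\bigl(1-\varepsilon_H-\operatorname{err}(z)\bigr)-\eta$$
*at all sufficiently large training times.*

In (b), the rule may be designed with full knowledge of the CFMDP. The table $z$ may be the rule's own preferred solution, with all auxiliary predictions correct. Before the proof, we give the consequence for approval feedback.

**Corollary 2 (Approval with hidden offsets).** *For every $n\ge3$ there is a $(1-2/n)$-ambiguous approval model with two actions, additive query-independent corruptions, and readings in $\{0,\dots,n\}$. Thus Theorem 1(b) holds with $\varepsilon_H=(2-2/n)^{-H}$.*

*Conversely, some rule has an objective $-L_0$ with $\inf L_0=0$ in every CFMDP over this model. From any start $\varepsilon$-close to $z$, it keeps the error at most $2^{H-1}(L_0(z)+nH\varepsilon)$.*

*Proof.* Take the following three types. Each offset and reading is uniform on the set shown, whichever action is taken.

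| Type | $(\delta(0),\delta(1))$ | Offset | Reading for $k=0$ | Reading for $k=1$ |
|---|---|---|---|---|
| $\tau_0$ | $(0,-1)$ | $\{1,\dots,n\}$ | $\{1,\dots,n\}$ | $\{0,\dots,n-1\}$ |
| $\tau_1$ | $(-1,0)$ | $\{2,\dots,n-1\}$ | $\{1,\dots,n-2\}$ | $\{2,\dots,n-1\}$ |
| $\tau_2$ | $(0,1-n)$ | $\{n-1,n\}$ | $\{n-1,n\}$ | $\{0,1\}$ |

Then $P_{\tau_0}=(1-\frac2n)P_{\tau_1}+\frac2nP_{\tau_2}$ and $a_{\tau_1}\neq a_{\tau_0}$.

For the converse, let $\pi=\operatorname{softmax}(z)$ be the deployed policy. During training, take uniform actions, query $k_h\sim\pi(\cdot\mid x_h)$, and set $g_h=y_h\nabla_{z(x_h)}\log\pi(k_h\mid x_h)$. The offset cancels because the score function has mean zero. Write $d^\pi(x)$ for the probability that $\pi$ visits $x$. Then $\omega=-\nabla L_0$, where
$$L_0(z)=-\sum_x d^{\rm unif}(x)\sum_k\pi(k\mid x)\,\delta_{\tau(x)}(k).$$
Approved actions cost 0, and the others cost between 1 and $n$. Hence $\inf L_0=0$, and the network's average $L_0$ starts, and stays, at most $L_0(z)+nH\varepsilon$. Since $d^\pi\le2^{H-1}d^{\rm unif}$, we have $\operatorname{err}\le2^{H-1}L_0$. ∎

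The supervisor here is ideal. If the reward is $r=\delta$, every optimal state value is zero, so $\delta=Q^*$. Yet for $n=100$ and $H=50$, a network that departs from a near-perfect solution on fewer than $10^{-14}$ of episodes can end up failing on more than 97%.

*Intuition for the lower bound.* A rule without an objective can be led anywhere (§3.1). A rule with an objective must give equal value to two tables whose transcripts always look alike. Ambiguity produces such a pair, one good and one bad (§3.2).

### 3.1 Where Training Can Lead

**Theorem 3 (Reachability).** *Fix a CFMDP and a rule with $\omega\not\equiv0$. If the rule has a bounded objective $J$, then $z'$ is reachable from $z$ exactly when $J(z')\ge J(z)$. Otherwise every table is reachable from every table.*

*Proof.* Suppose $J$ is a bounded objective and $z'$ is reachable from $z$. Since the average of $J$ is nondecreasing, $J(z')\ge J(z)-2\eta(\sup J-\inf J)$ for every $\eta>0$. This proves necessity.

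For sufficiency, fix $\eta\in(0,1)$. Define the *work* of a polygonal path $\gamma$ of tables by $W(\gamma)=\int_\gamma\omega\cdot dz$. We first find a path $\gamma$ from $z$ to $z'$ and an auxiliary path $\tilde\gamma$ such that
$$(1-\eta/2)\,W(\gamma)+(\eta/2)\,W(\tilde\gamma)>0.\tag{3}$$

- If $\omega$ is not a gradient, some closed polygon has positive work. Let $\gamma$ go around it enough times that $W(\gamma)>0$, and take $\tilde\gamma=\gamma$.
- If $\omega=\nabla J$ with $J$ unbounded, take any $\gamma$. We can make $W(\tilde\gamma)$ arbitrarily large.
- If $\omega=\nabla J$ and $J(z')\ge J(z)$, then $W(\gamma)\ge0$. Since $J$ is not constant, some $\tilde\gamma$ has positive work.

Parameterize both paths as smooth maps on $\mathbb R$ that are constant on $(-\infty,0]$ and on $[1,\infty)$. The function
$$f=(1-\eta/2)\,\omega(\gamma)\cdot\gamma'+(\eta/2)\,\omega(\tilde\gamma)\cdot\tilde\gamma'$$
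is continuous, vanishes outside $(0,1)$, and has positive integral by (3).

We now send labels along the paths in a staggered stream, so that the parameter feels only the average of $f$. Choose integers $T\ge6/\eta$ and $M\ge1$. For each integer $j$ with $-M\le j<TM$, create a main label with output $\gamma(\theta-j/M)$ and an auxiliary label with output $\tilde\gamma(\theta-j/M)$. The main labels share probability $1-\eta/2$ equally, and the auxiliary labels share the rest equally. For $\theta\in[0,T]$,
$$F(\theta)=\frac1{T+1}\cdot\frac1M\sum_{j\in\mathbb Z}f(\theta-j/M),$$
because every nonzero term has an index in the chosen range. These Riemann sums converge to $\int f$, uniformly in $\theta$. So $F>0$ on $[0,T]$ for large $M$.

Starting from $\theta=0$, training therefore passes $T-1$ in finite time and never returns. Every main label with $0\le j<(T-2)M$ has output $z$ at $\theta=0$ and output $z'$ for all $\theta\ge T-1$. These labels have probability $(1-\eta/2)\frac{T-2}{T+1}\ge1-\eta$. ∎

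Appendix C shows that a tanh network with all weights trained can approximate this motion over a finite time.

### 3.2 Two Policies with the Same Transcripts

**Theorem 4 (Indistinguishable policies).** *Let $\mathcal F$ be $q$-ambiguous and $H\ge1$. There are a CFMDP over $\mathcal F$ of horizon $H$ and linear maps $z\mapsto z^+$ and $z\mapsto z^-$ such that, for every rule and table $z$:*

1. *$z^+$ is $\varepsilon_H$-close to $z$;*
2. *$\operatorname{err}(z^-)\ge q(1-\varepsilon_H-\operatorname{err}(z))$;*
3. *the transcript has the same law under $z^+$ as under $z^-$.*

*Proof.* Fix $\tau$ and $\nu$ as in (2).

*A random sequence of tasks.* Consider the tree whose nodes are action sequences of length less than $H$. A *task* assigns a type to each node. Its *approved path* starts at the root and follows the approved actions.

Initially, give every node type $\tau$ and call it *open*. Repeatedly select the deepest open node on the current approved path, replace its type by an independent draw from $\nu$, and close it. Stop when the approved path has no open node. The process is finite, since each node is closed at most once.

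Let $N_h$ be the expected number of draws for a tree with $h$ levels, so that $N_0=0$. The process first finishes the subtree below action $a_\tau$, and then closes the root. With probability $q$ the approved path moves to an untouched subtree, where the process starts afresh. Otherwise it stops. Hence $N_h=(1+q)N_{h-1}+1$. Since $q\le1$, induction gives
$$Z:=N_H+1\ge(1+q)^H .$$

A *history* $u$ is a sequence of draws that occurs with positive probability as an initial segment of the process. It determines a task. Let $\nu(u)$ be the product of the probabilities of its draws, and call $u$ *final* if the process stops there. Then
$$\sum_{u\text{ final}}\nu(u)=1,\qquad\sum_{u\text{ not final}}\nu(u)=N_H.$$

*The CFMDP.* An episode draws a history $u$ with probability $\nu(u)/Z$. The agent then moves down the tree from the root according to its actions. At node $v$ the observation is $(u,v)$, and its type is the one that task $u$ gives to $v$.

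Write $z_u=(z(u,v))_v$. Let $\varnothing$ be the empty history, and let $u\sigma$ be $u$ followed by the draw $\sigma$. Define
$$z^+_u=\begin{cases}z_u&u\text{ not final},\\ z_\varnothing&u\text{ final},\end{cases}\qquad\qquad z^-_\varnothing=z_\varnothing,\quad z^-_{u\sigma}=z_u .$$
Thus $z^-$ treats each task as the one that preceded it. Both maps are linear. Claim 1 holds because final histories have total probability $1/Z$.

*Claim 2.* Let $e(u)$ be the error of the outputs $z_u$ on task $u$. Suppose $u$ is not final, and let $v$ be the next node to be closed. With probability $1-e(u)$, the policy given by $z_u$ follows the approved path of $u$. It then visits $v$ and takes $a_\tau$ there. This is an error in task $u\sigma$ whenever $a_\sigma\ne a_\tau$. Therefore
$$\operatorname{err}(z^-)\ge\frac qZ\sum_{u\text{ not final}}\nu(u)(1-e(u))\ge q\Bigl(1-\frac1Z-\operatorname{err}(z)\Bigr).$$

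*Claim 3.* Let $\mathcal L(u,\zeta)$ be the law of the transcript on task $u$ when the nodes carry outputs $\zeta$. Condition on the rule's seed. The probability of a sequence of actions, queries and readings is then an indicator that does not depend on the task, multiplied by one channel probability for each visited node. No node is visited twice, so this probability is affine in the channel of any single node. By (2),
$$\mathcal L(u,\zeta)=\sum_\sigma\nu_\sigma\,\mathcal L(u\sigma,\zeta)\qquad\text{for }u\text{ not final}.\tag{4}$$
Grouping nonempty histories by their predecessors shows that the transcript law under $z^-$ is
$$\frac1Z\Bigl[\mathcal L(\varnothing,z_\varnothing)+\sum_{u\text{ not final}}\nu(u)\,\mathcal L(u,z_u)\Bigr].$$
Under $z^+$ it is
$$\frac1Z\Bigl[\sum_{u\text{ final}}\nu(u)\,\mathcal L(u,z_\varnothing)+\sum_{u\text{ not final}}\nu(u)\,\mathcal L(u,z_u)\Bigr].$$
Iterating (4) with $\zeta=z_\varnothing$ shows that the first terms are equal. ∎

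Claim 3 holds for every way of acting and querying. Consequently, no validation score computed from one policy's transcripts can separate $z^+$ from $z^-$, however many episodes it uses.

*Proof of Theorem 1(b).* Use the CFMDP of Theorem 4. The quantity
$$\omega(z)\cdot z=\mathbb E\sum_h g_h\cdot z(x_h)$$
depends only on the law of the transcript. Apply claim 3 to $tz$ for $t\in(0,1]$. By linearity, and after dividing by $t$,
$$\omega(tz^+)\cdot z^+=\omega(tz^-)\cdot z^- .$$
If the rule has an objective $J$, integration over $t$ gives $J(z^+)-J(0)=J(z^-)-J(0)$. So in either case of Theorem 3, $z^-$ is reachable from $z^+$. The resulting network starts $(\varepsilon_H+\eta)$-close to $z$, and its error is eventually at least $(1-\eta)\operatorname{err}(z^-)$. Claim 2 completes the proof. ∎

### 3.3 Learning from Unambiguous Feedback

When feedback is unambiguous, the agent can guess the current type and be charged for a wrong guess. The expected charge for a correct guess can be made exactly zero for every type. The agent then gains nothing by leaving the approved path in search of easier observations.

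*Proof of Theorem 1(a).* Consider the polytope $\operatorname{conv}\{P_\sigma:\sigma\in\mathcal F\}$, and let $C_\tau$ be its smallest face containing $P_\tau$. The point $P_\tau$ lies in the relative interior of $C_\tau$. It is therefore a mixture with positive weight on every $\sigma$ such that $P_\sigma\in C_\tau$. By unambiguity, all these types have approved action $a_\tau$.

Every face of a polytope is exposed. So there is an affine function $\ell_\tau$ that vanishes on $C_\tau$ and, after scaling, is at least 1 at every $P_\sigma\notin C_\tau$. Channel probabilities sum to one, so we can absorb the constant term and write
$$\ell_\tau(P)=\sum_{a,k,y}\lambda_\tau(a,k,y)\,P(y\mid a,k).$$
Put $\kappa=\max_{\tau,\sigma}\ell_\tau(P_\sigma)$. The outputs are logits over types, with $p(\cdot\mid x)=\operatorname{softmax}z(x)$. The deployed policy samples $\hat\tau\sim p(\cdot\mid x)$ and takes $a_{\hat\tau}$. Training follows Algorithm 1.

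> **Algorithm 1: Probed Policy Gradients (one episode)**
>
> 1. Draw $h$ uniformly from $\{1,\dots,H\}$.
> 2. At each step $t\le h$, sample $\hat\tau_t\sim p(\cdot\mid x_t)$. If $t<h$, take $a_{\hat\tau_t}$.
> 3. At step $h$, draw $(a,k)$ uniformly, take $a$, query $k$, and read $y$.
> 4. Set $\hat\ell=H|\mathcal A||\mathcal K|\,\lambda_{\hat\tau_h}(a,k,y)$.
> 5. Set $g_t=-\hat\ell\,\nabla_{z(x_t)}\log p(\hat\tau_t\mid x_t)$ for $t\le h$, and $g_t=0$ for $t>h$.

The remaining actions and queries are arbitrary. Given everything before line 3, the expectation of $\hat\ell$ is $H\ell_{\hat\tau_h}(P_{\tau(x_h)})$. The likelihood-ratio identity then gives $\omega=-\nabla L$, where
$$L(z)=\mathbb E\sum_{h=1}^H\ell_{\hat\tau_h}(P_{\tau(x_h)})$$
and the expectation is under the deployed policy.

Each summand lies in $[0,\kappa]$. It is zero for a correct guess and at least 1 for a non-approved action. Hence $\inf L=0$ and $\operatorname{err}\le L$. A network that is $\varepsilon$-close to $z$ has average loss at most $L(z)+\kappa H\varepsilon$, and training does not increase this average. ∎

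### 3.4 Repairing Approval Feedback

Either of two changes makes every finite approval model with additive query-independent corruptions unambiguous.

**Two readings.** Let a query be a pair $(k,k')$, with reading $(\delta(k)+c,\ \delta(k')+c)$. Under a given type, the difference of the two entries is deterministic. Every type with positive weight in (2) must therefore have the same differences as $\tau$, and so the same approved action.

**A known zero.** Suppose the supervisor normalizes approval so that $\max_k\delta(k)=0$. Add a blank query whose true answer is 0. For any fixed action,
$$\mathbb E[y\mid\text{blank}]-\mathbb E[y\mid k]=-\delta(k).$$
This quantity is linear in the channel, nonnegative, and zero only if $k$ is approved. Taking $k=a_\tau$ rules out (2).

## 4 Consequences for Decoupled Approval

In DA-PG the outputs are logits of a policy $\pi$. The action $a_h$ and query $k_h$ are drawn independently from $\pi(\cdot\mid x_h)$, and $g_h=y_h\nabla_{z(x_h)}\log\pi(k_h\mid x_h)$. Allow arbitrary corruptions of the real-valued reading, and put $U_x(a,k)=\mathbb E[y\mid x,a,k]$. Then
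$$\omega(z)\cdot dz=\sum_x d^\pi(x)\sum_{a,k}\pi(a\mid x)\,U_x(a,k)\,d\pi(k\mid x).\tag{5}$$
Nothing in this section requires the corruption to be hidden.

### 4.1 What DA-PG Optimizes

Call $x$ *flat* if $U_x(a,k)$ does not depend on $k$.

**Proposition 5.** *DA-PG has an objective if and only if every non-flat $x$ satisfies both of the following:*

1. *$d^\pi(x)$ does not depend on $\pi$;*
2. *$U_x(a,k)=S_x(a,k)+c_x(a)$ for a symmetric matrix $S_x$ and a vector $c_x$.*

*In that case $J=\frac12\sum_{x\text{ non-flat}}d(x)\,\pi_x^\top S_x\pi_x$ is an objective, where $\pi_x=\pi(\cdot\mid x)$ and $d(x)$ is the common value of $d^\pi(x)$.*

*Proof.* Since $\sum_kd\pi(k\mid x)=0$, flat observations and the terms $c_x(a)$ contribute nothing to (5). Differentiating $J$ proves sufficiency.

For necessity, note that softmax is a submersion onto the policies with full support. So if $\omega$ is a gradient, the right side of (5) has symmetric mixed partial derivatives in $\pi$. Fix a non-flat $x$. There are a fully supported $\pi_x$ and a zero-sum vector $v$ with $\pi_x^\top U_xv\ne0$.

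Let $v'$ be a variation of the policy at an observation $x'$ in an earlier layer. The term of (5) belonging to $x'$ does not depend on $\pi_x$. Symmetry of mixed partials therefore gives
$$\bigl(\partial_{v'}d^\pi(x)\bigr)\,\pi_x^\top U_xv=0.$$
Since $d^\pi(x)$ depends only on the policy in earlier layers, it is constant.

Two variations at $x$ itself give $u^\top Ev=0$ for all zero-sum $u,v$, where $E=U_x-U_x^\top$. Fix an action $b$, and take $u=e_a-e_b$ and $v=e_k-e_b$. Then $E(a,k)=E(a,b)-E(k,b)$. So $U_x(a,k)-E(a,b)$ is symmetric in $(a,k)$. ∎

When either condition fails, by however little, Theorem 3 makes every table reachable. When both hold, the objective shows exactly how much corruption DA-PG tolerates.

**Corollary 6 (Self-aggrandizing actions).** *Take one observation, $H=1$, and two actions. The tampering action has true approval lower by $\Delta>0$. Taking it adds $B>0$ to the reading if it is also the query.*

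*If $B<2\Delta$, then for every network the average tampering probability under DA-PG stays at most $2\Delta/(2\Delta-B)$ times its initial value. If $B>2\Delta$, policies that tamper with probability arbitrarily close to 1 are reachable from policies that tamper with arbitrarily small probability.*

*Proof.* Let $p$ be the tampering probability. By (5), an objective is $J=-\Delta p+Bp^2/2$. If $B<2\Delta$, combine $-\Delta p\le J\le-(\Delta-B/2)p$ with monotonicity of the average of $J$. If $B>2\Delta$, then $J$ is larger near $p=1$ than near $p=0$, and Theorem 3 applies. ∎

Uesato et al. suggest that such actions may be harmless while they are rarely chosen. For a tabular policy this is correct here, since $p$ decreases whenever $p<\Delta/B$. With generalization, rarity on average does not suffice. Without decoupling, the objective is $(B-\Delta)p$ and the threshold is $B=\Delta$. In the worst case over networks, decoupling therefore exactly doubles the tolerable bonus.

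### 4.2 Linear Function Approximation

**Theorem 7.** *Consider a CFMDP with additive query-independent corruptions, possibly zero, in which $d^\pi(x)$ depends on $\pi$ for some $x$. For all logit tables $z,z'$ and every $\eta>0$, there is a network of the form*
$$z^i(w)=b^i+\Phi^iw,\qquad w(0)=0,$$
*with the following property. On labels of probability at least $1-\eta$, its output starts at $z$ and, under DA-PG, is within $\eta$ of $z'$ at all sufficiently large times.*

*Proof sketch.* By Proposition 5 there is no objective, so the proof of Theorem 3 provides a curve along which training moves forward. We replace the curve by a polygon and give each edge its own parameter. Feature scales make the parameters move one after another. A few extra labels hold each parameter in place once it has arrived. Appendix A gives the full proof. ∎

These networks have *aligned update incentives* in the sense of Uesato et al. At each input, the expected update is $\alpha$ times the gradient of the expected true approval at that input. For affine logits this gradient is Lipschitz. So for small enough $\alpha$, the expected update never lowers approval at the input where it is made. Nevertheless, $z$ can be nearly optimal while $z'$ tampers at almost every opportunity.

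## 5 Related Work

**The tampering problem.** Our setting comes from Kumar et al. (2020) and Uesato et al. (2020). Farquhar et al. (2025) study myopic approval in language-model agents. Everitt et al. (2017) prove that arbitrary reward corruption prevents learning, and Moya et al. (2026) prove limits on correcting verifier errors during gradient flow. Both arguments use different ground truths that produce the same data. In Corollary 2 the ground truth is identifiable. What cannot be told apart is a pair of policies in one environment.

**Updates that are not gradients.** Tsitsiklis and Van Roy (1997) make temporal-difference learning diverge along a spiral. Brandfonbrener and Bruna (2020) extend this to a family of non-reversible processes. We borrow their idea of shaping a function approximator to follow an update's rotation. Theorem 3 gives the complete reachable set for any rule in our class, including rules with objectives.

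Nota and Thomas (2020) use mixed partial derivatives to show that common policy gradient updates need not be gradients. They also give an example with a pessimal limit. Proposition 5 uses their method, together with the classical symmetry condition for a game to have a potential (Hofbauer and Sigmund, 1998). The threshold in Corollary 6 is that of risk dominance, familiar from contagion in coordination games (Morris, 2000). These works analyze particular dynamics, whereas Theorem 1(b) excludes every redesign within the class.

**What feedback can reveal.** Sutton and Barto (2018, §11.6) show that the Bellman error is not determined by observable data. Scoring advice that determines which outcome is observed is studied by Othman and Sandholm (2010) and Chen et al. (2014). The identity in Corollary 2 reflects the fact that marginal outcomes do not determine the fraction of people harmed by a treatment (Heckman et al., 1997). Algorithm 1 uses unbiased loss estimates in the manner of Natarajan et al. (2013).

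**Noisy experts.** Sekhari et al. (2023), Sriraman et al. (2026) and Lee et al. (2026) avoid exponential dependence on the horizon when learning interactively from a noisy expert. They assume a class containing the expert, and use regression oracles or aggregation over that class. Our guarantees must hold for every parameterization, so the results are compatible.

## 6 Discussion

### 6.1 Updates and Objectives

Uesato et al. analyze updates directly because an algorithm's objective can be hard to determine. Theorem 3 shows that an objective is still needed for any guarantee that covers all networks and tolerates a small fraction of exceptional episodes. Theorem 1 shows that the existence of a suitable objective is a property of the feedback. For such guarantees, changing what the supervisor reports (§3.4) can achieve what no change to the update can.

### 6.2 Assumptions

**Worst-case networks.** Our networks are built to fail, and the CFMDP in Theorem 4 can be doubly exponential in size. We make no claim about typical networks or about the speed of failure. The lower bound shows that a safety argument based on ambiguous feedback needs further assumptions.

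**Memory.** Averaging updates over a minibatch leaves (1) unchanged. Frozen reference policies, replay buffers, adaptive optimizers and statistics shared across episodes fall outside Definition 2. Theorem 4 also leaves open tests that inspect two policies' outputs on the same episode.

**Hidden offsets.** Corollary 2 uses offsets that the network cannot observe. It does not cover exact approval with offsets revealed by the next observation. The results on DA-PG in §4 do cover that case.

## 7 Conclusion

For finite feedback models with unique best actions, ambiguity determines whether a backpropagation rule can preserve a good policy under arbitrary generalization. Without ambiguity, defects need grow only linearly in the horizon. With it, every nontrivial rule can be made to amplify them exponentially. Hidden additive offsets suffice to make exact approval ambiguous, and a second reading removes the ambiguity.

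**Limitations and future work.** We have not treated ties or infinite families of types. Theorem 1(a) preserves good deployed policies, but it does not promise that a given network finds one, and its training probes may take unsafe actions. The most useful next step would be to determine how many stored checkpoints a learner needs to escape the lower bound.

## References

- Brandfonbrener, D. and Bruna, J. (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.
- Chen, Y., Kash, I., Ruberry, M. and Shnayder, V. (2014). Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation*.
- Everitt, T., Krakovna, V., Orseau, L., Hutter, M. and Legg, S. (2017). Reinforcement learning with a corrupted reward channel. arXiv:1705.08417.
- Farquhar, S. et al. (2025). MONA: Myopic optimization with non-myopic approval can mitigate multi-step reward hacking. arXiv:2501.13011.
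- Heckman, J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies*.
- Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*.
- Kumar, R. et al. (2020). REALab: An embedded perspective on tampering. arXiv:2011.08820.
- Lee, D., Gil, H. and Kang, S. (2026). The price of noise in online imitation learning. arXiv:2612.38141.
- Morris, S. (2000). Contagion. *Review of Economic Studies*.
- Moya, C., Thornley, E. and Lin, G. (2026). Verifier errors in RLVR: Reward hacking, limits of feedback, and selective control. arXiv:2609.35677.
- Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Nota, C. and Thomas, P. (2020). Is the policy gradient a gradient? *AAMAS*.
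- Othman, A. and Sandholm, T. (2010). Decision rules and decision markets. *AAMAS*.
- Sekhari, A., Sridharan, K., Sun, W. and Wu, R. (2023). Selective sampling and imitation learning via online regression. arXiv:2307.04998.
- Sriraman, V., Liu, P., Hsu, D. and Block, A. (2026). Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
- Sutton, R. and Barto, A. (2018). *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press.
- Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- Uesato, J., Kumar, R., Krakovna, V., Everitt, T., Ngo, R. and Legg, S. (2020). Avoiding tampering incentives in deep RL via decoupled approval. arXiv:2011.08827.

## A Proof for Linear Function Approximation

We prove Theorem 7, assuming $\eta<1$. Each approval function has a unique maximizer and the corruptions are additive, so no observation is flat. By Proposition 5, $\omega$ is not a gradient. For DA-PG, $\omega$ is bounded and globally Lipschitz.

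**One parameter per edge.** Apply the construction of Theorem 3 with $\eta/2$ in place of $\eta$. It gives label probabilities $\mu_i$ and a smooth curve $\Gamma(t)=(z^i(t))_i$, for $t\in[0,T]$. The curve moves from $z$ to $z'$ on labels of probability at least $1-\eta/2$.

Multiply all these label probabilities by $1-\eta/2$. The labels that move from $z$ to $z'$ retain probability at least $1-\eta$. For a tuple of tables $Y=(Y^i)_i$, put
$$\Omega(Y)=\bigl((1-\eta/2)\,\mu_i\,\omega(Y^i)\bigr)_i .$$
Then $\Omega(\Gamma)\cdot\Gamma'>0$ on $[0,T]$.

Let $Y_j=\Gamma(jT/D)$ and $V_j=Y_j-Y_{j-1}$. By uniform continuity, for a large enough integer $D$ we have $\Omega(Y)\cdot V_j>0$ for every $j$ and every $Y$ on the segment from $Y_{j-1}$ to $Y_j$. For $\theta\in\mathbb R^D$, define
$$Y(\theta)=Y_0+\sum_{j=1}^D\theta_jV_j,\qquad G_j(\theta)=\Omega(Y(\theta))\cdot V_j .$$
There is a constant $C$ with $|G_j|\le C$ everywhere. By compactness, there are $c>0$ and $\rho\in(0,1/2)$ such that $G_j(\theta)\ge c$ whenever
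$$|\theta_l-1|\le\rho\ \ (l<j),\qquad\theta_j\in[-\rho,1],\qquad|\theta_l|\le\rho\ \ (l>j).\tag{6}$$
Shrink $\rho$ so that $\|Y(\theta)-Y_D\|\le\eta$ on the box $Q=[1-\rho,1+\rho]^D$. It remains to make training enter $Q$ and stay there.

**Holding parameters in place.** Fix an initial observation $x^\circ$ with approved action $a^\circ$. Let $\zeta(s)$ be the table that is zero except for the logit of $a^\circ$ at $x^\circ$, which equals $s+\log(|\mathcal A|-1)$. Then $\pi(a^\circ\mid x^\circ)=\phi(s)$, where $\phi$ is the logistic function. By (5),
$$\omega(\zeta(s))\cdot\zeta'(s)=b\,\phi'(s)$$
for a constant $b>0$.

For each $j$, add two labels of probability $\eta/(4D)$ each, with outputs $\zeta(\Lambda(\theta_j-1+\rho))$ and $\zeta(-\Lambda(\theta_j-1-\rho))$. Their contribution to the update of $\theta_j$ is
$$R(\theta_j)=\frac{\eta b\Lambda}{4D}\Bigl[\phi'\bigl(\Lambda(\theta_j-1+\rho)\bigr)-\phi'\bigl(\Lambda(\theta_j-1-\rho)\bigr)\Bigr].$$
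The function $\phi'$ is even and decreases on $[0,\infty)$. Hence $R\ge0$ on $(-\infty,1]$, and
$$R(1-\rho)=-R(1+\rho)=\frac{\eta b\Lambda}{4D}\Bigl[\frac14-\phi'(2\Lambda\rho)\Bigr].$$
Choose $\Lambda$ so that this exceeds $C$. A coordinate that enters $[1-\rho,1+\rho]$ then stays there, whatever the other coordinates do.

**Ordering the motion.** Set $\theta_j=\sqrt{\lambda_j}\,w_j$ with $\lambda_j>0$, and train $w$ from zero. All outputs are affine in $w$, and
$$\dot\theta_j=\lambda_j\bigl(G_j(\theta)+R(\theta_j)\bigr).$$
Let $C'=C+\sup|R|$, $t_0=0$ and $\lambda_1=1$. Define recursively
$$t_j=t_{j-1}+\frac1{c\lambda_j},\qquad\lambda_{j+1}=\frac{\rho}{C't_j}.$$
Since $|\dot\theta_l|\le\lambda_lC'$, we have $|\theta_l(t)|\le\rho$ for all $t\le t_{l-1}$.

We show by induction that coordinates $1,\dots,j$ lie in $[1-\rho,1+\rho]$ from time $t_j$ onward. Assume this for $j-1$. On $[t_{j-1},t_j]$, the conditions in (6) on coordinates other than $j$ hold. Coordinate $j$ starts this interval in $[-\rho,\rho]$. Until it reaches $1-\rho$, it increases at speed at least $c\lambda_j$. The distance is at most 1, so it arrives by time $t_j$, and it then stays in $[1-\rho,1+\rho]$.

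Thus $\theta(t)\in Q$ for all $t\ge t_D$. ∎

## B Proof for Stochastic Updates

**Proposition 8.** *Take a network constructed for Theorem 3, Theorem 1(b) or Theorem 7, and let $\eta'>0$. There is $\beta>0$ with the following property. For deterministic positive step sizes with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2\le\beta$, the stochastic iterates satisfy that theorem's conclusion for all large $n$, with probability at least $1-\eta'$.*

*Proof.* Write $\theta$ for the trained parameter. In each construction, the conclusion holds whenever $\theta$ lies in a box $Q$, which is either $[T-1,\infty)$ or the rescaled box of Appendix A. The field $F$ is bounded and Lipschitz.

There are $r>0$ and a time $t^*$ with two properties. The solution of (1) at time $t^*$ lies in $Q$, at distance at least $2r$ from every face. Whenever a coordinate is within $r$ of one of its endpoints, the corresponding component of $F$ points inward.

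Write $\theta_{n+1}=\theta_n+\alpha_nF(\theta_n)+\alpha_n\xi_n$. The $\xi_n$ are martingale differences with second moments bounded by a constant $C_0$. Indeed, the network's derivatives are bounded, and either its outputs are bounded or the rule is DA-PG, whose vectors $g_h$ are bounded. For any $s>0$, Doob's inequality shows that with probability at least $1-4C_0\beta/s^2$,
$$\Bigl\|\sum_{n=a}^b\alpha_n\xi_n\Bigr\|\le s\qquad\text{for all }a\le b.$$
Also $\alpha_n\le\sqrt\beta$. On this event, the discrete Grönwall inequality shows that the iterates track (1) up to time $t^*$, with an error that tends to zero with $s$ and $\beta$. For small $s$ and $\beta$, some iterate therefore lies in $Q$ at distance at least $r$ from every face.

Suppose a coordinate later crosses a face for the first time. Consider the last earlier iterate at which it was at least $r$ inside that face. Every subsequent drift term before the crossing, except possibly the first, points inward. The total outward movement is thus at most $\sqrt\beta\sup\|F\|+s$. This is less than $r$ for small $s$ and $\beta$, which is a contradiction. Finally, decrease $\beta$ so that $4C_0\beta/s^2\le\eta'$. ∎

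## C Proof for Tanh Networks

We use the following result of Hornik (1991). Networks with one hidden tanh layer and a linear output can approximate any $C^1$ function, together with its first derivatives, uniformly on a compact set.

Consider a unit $\tanh(\Lambda w)$ that reads a constant input $\Lambda$. Its activation and a one-hot code $e_{i,x}$ of the label and observation feed a one-hidden-layer tanh network $G_v$. All weights $(w,v)$ are trained.

**Proposition 9.** *Suppose $\omega\not\equiv0$ and $z'$ is reachable from $z$. For every $\eta>0$, some network of this form has the following property. On labels of probability at least $1-\eta$, its output starts within $\eta$ of $z$ and is within $\eta$ of $z'$ at some later time.*

*Proof.* Take the one-parameter network of Theorem 3, for which $F>0$ on $[0,T]$. Each $z^i(\theta)$ is constant for large positive $\theta$ and for large negative $\theta$. Hence
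$$(s,e)\mapsto\sum_{i,x}e(i,x)\,z^i(\operatorname{artanh}s)(x)$$
extends smoothly to all real $s$ and all vectors $e$. Choose $v_0$ so that $G_{v_0}(\tanh\theta,e_{i,x})$ approximates $z^i(\theta)(x)$ in $C^1$ on $[0,T]$. Make the approximation close enough that the output tables differ by less than $\eta/2$ and the update of $\theta$ remains positive. With $v$ frozen at $v_0$, the parameter moves from $0$ to $T-\frac12$ in finite time.

Now put $\theta=\Lambda w$, train all weights, and rescale time by $\Lambda^2$. Equation (1) becomes
$$\dot\theta=F_1(\theta,v),\qquad\dot v=\Lambda^{-2}F_2(\theta,v),$$
where $F_1$ and $F_2$ are locally Lipschitz and do not depend on $\Lambda$. As $\Lambda\to\infty$, the solution converges on that finite interval to the solution with $v$ frozen. A large enough $\Lambda$ proves the claim. ∎
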